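# GENERIC STRONG CONVERGENCE OF CONVEX GRADIENT METHODS AND OF LOGARITHMIC MEANS OF NONEXPANSIVE ITERATES IN SEPARABLE HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Introduction.** Throughout, $H$ is a real Hilbert space. Given a nonexpansive mapping $T$ of $H$ into itself and $f$ in $H$, one tries to solve

$$u-Tu=f \tag{1}$$

by means of the Picard iterates

$$x_{n+1}=Tx_n+f, \tag{2}$$

their arithmetic means $\sigma_n=(x_1+\dots+x_n)/n$, or the averaged iterates

$$x_{n+1}=\lambda x_n+(1-\lambda)(Tx_n+f),\qquad 0<\lambda<1. \tag{3}$$

Browder and Petryshyn [10] set out to extend the linear theory of such iterations to nonlinear $T$. When (1) is solvable, the following is now known.

(a) For linear $T$, the means $\sigma_n$ and the iterates (3) converge strongly to a solution (see [4]).

(b) For nonlinear $T$ they converge weakly ([10], Opial [19], Baillon [1]). Strong convergence is known under further hypotheses, such as compactness, symmetry about a solution, or a solution set with interior points ([3], [8], [10], [11]).

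(c) Strong convergence can fail for (3) (Genel and Lindenstrauss [14]) and for the means, even when $T$ is firmly nonexpansive (Bauschke and Tung [5]). It can also fail for the gradient flow of a convex function (Baillon [2]), the proximal point method (Güler [15]), and alternating projections (Hundal [16]; see also [6]).

Each example in (c) concerns one right-hand side. Here we keep the operator fixed and ask what happens for a typical *solvable* equation. The solvable right-hand sides often form a set of first category in $H$. We therefore write $f=u-Tu$ and let $u$ be typical, that is, belong to a residual set (the complement of a set of first category). For multivalued operators we take $(u,f)$ in a residual subset of the graph.

For separable $H$ we prove three things. For every convex function, the gradient flow and the proximal point method converge strongly, from every starting point, for the typical solvable equation. So do the gradient and forward-backward methods under their usual smoothness and step conditions (Theorem 2). For every nonexpansive $T$ and typical $u$, the means $\sigma_n$ converge strongly along a set of logarithmic density one, and the logarithmic means of (2) converge strongly (Theorem 4). Finally, there is a nonexpansive $T$ for which (3), with $\lambda=1/2$, fails to converge strongly for *every* $f$, except from a nowhere dense set of starting points (Theorem 5). Thus gradient operators and general monotone operators behave differently, although both occur in (c).

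The closest earlier generic results are of two kinds. De Blasi and Myjak [13], Reich and Zaslavski [20], and Wang [21] vary the operator, and so draw no conclusion about a given one. Kenderov's theorem [18], applied to $(I-T)^{-1}$, gives strong convergence of (3) for typical $f$ in the interior of the range of $I-T$. That interior may be empty, as it is for every linear operator that is not onto. We make no assumption about the range or about uniqueness of solutions.

We use these standard facts [8] about a maximal monotone operator $A$ with graph $\Gamma$. Each set $A^{-1}f$ is closed and convex. If $(v_j,g_j)\in\Gamma$, $v_j\to v$ weakly and $g_j\to g$ strongly, then $(v,g)\in\Gamma$. In particular $\Gamma$ is a complete metric space. Given $(u,f)\in\Gamma$, $t>0$ and $d\in H$, Minty's theorem provides $(v,g)\in\Gamma$ with

$$(v-u)+t(g-f)=d. \tag{4}$$

By monotonicity, neither term on the left has norm greater than $\|d\|$. The operator $A=I-T$ is maximal monotone, and $u\mapsto(u,Au)$ is then a homeomorphism of $H$ onto $\Gamma$.

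DEFINITION 1. *A process for $A$ is a family of points $x(t,f)$, where $f\in H$ and $t$ ranges over the nonnegative integers or the nonnegative reals, with two properties. First, $\|x(t,f)-x(t,g)\|\le Ct\|f-g\|$ for a constant $C$. Second, $\|x(t,f)-u\|$ is nonincreasing in $t$ whenever $(u,f)\in\Gamma$. For such pairs we put*

$$\ell(u,f)=\lim_{t\to\infty}\|x(t,f)-u\|^2 .$$

DEFINITION 2. *For $(u,f)\in\Gamma$ and $\delta>0$, let $\omega(\delta)$ be the supremum of*

$$\ell(v,f)-\liminf_j \ell(v_j,g_j)$$

*over all sequences $(v_j,g_j)$ in $\Gamma$ such that $\|v_j-u\|\le\delta$, $v_j$ has a weak limit $v$, and $g_j\to f$ strongly. We call $(u,f)$ stable for the process if $\liminf_{\delta\to0}\omega(\delta)/\delta=0$.*

Constant sequences show that $\omega\ge0$.

THEOREM 1. *For any process for a maximal monotone operator in $H$, the stable points form a residual subset of $\Gamma$.*

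PROOF OF THEOREM 1. Let $0<\varepsilon<1$. It suffices to find a dense open subset of $\Gamma$ at each point of which $\omega(\delta)\le\varepsilon\delta$ for some $\delta$ in $(0,\varepsilon)$. Fix $(u_0,f_0)\in\Gamma$ and $K\ge1$. Put $\delta=\varepsilon/(19K)$ and

$$\Phi_t(v,g)=\|x(t,g)-v\|^2+K\|v-u_0\|^2+K\|g-f_0\|^2 .$$

Let $m$ be the infimum of $\Phi_t(v,g)$ over all $t$ and all $(v,g)\in\Gamma$, so that $m\le\ell(u_0,f_0)$. Choose $s$ and $(u_1,f_1)\in\Gamma$ with $\Phi_s(u_1,f_1)<m+\delta^2$. For all $v$ in $H$,

$$\Phi_s(v,f_1)=(1+K)\|v-w\|^2+\text{const},\qquad w=\frac{x(s,f_1)+Ku_0}{1+K}.$$

We may therefore suppose that $u_1$ is the point of $A^{-1}f_1$ nearest to $w$.

For $\tau>0$, (4) gives $(u^\tau,f^\tau)\in\Gamma$ with $\tau(f^\tau-f_1)=w-u^\tau$ and $\|w-u^\tau\|\le\|w-u_1\|$. As $\tau\to\infty$, $f^\tau\to f_1$. Every weak limit point of $u^\tau$ then lies in $A^{-1}f_1$ and is no farther from $w$ than $u_1$ is, so it equals $u_1$. The norm inequality now shows that $u^\tau\to u_1$ strongly.

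Let $V$ be an open neighborhood of $f_1$ such that $\Phi_s(v,f)\le\Phi_s(v,f_1)+\delta^2$ whenever $f\in V$ and $\|v-u_1\|\le2\delta$. Fix $\tau$ so large that $(u^\tau,f^\tau)$ belongs to the relatively open set

$$U=\{(u,f)\in\Gamma:\ \|u-u_1\|<\delta,\ \ f\in V,\ \ \|\tau(f-f_1)-(w-u_1)\|<\delta\}.$$

Suppose that $(u,f)\in U$, $(v,f)\in\Gamma$ and $\|v-u\|\le\delta$. Then $\|v-u_1\|\le2\delta$ and $\langle f-f_1,v-u_1\rangle\ge0$, whence $\langle w-u_1,v-u_1\rangle\ge-2\delta^2$. Thus $\|v-w\|^2\le\|u_1-w\|^2+8\delta^2$, and

$$\Phi_s(v,f)\le m+2\delta^2+8(1+K)\delta^2\le m+18K\delta^2. \tag{5}$$

Now let $(v_j,g_j)$ and $v$ be as in Definition 2 for this $(u,f)$. Weak convergence gives $\limsup\|v_j-v\|\le\delta$, and therefore $\limsup\|v_j-u_0\|^2\le\|v-u_0\|^2+\delta^2$. By the definition of $m$ and by (5),

$$\liminf\ell(v_j,g_j)\ge m-K\|v-u_0\|^2-K\|f-f_0\|^2-K\delta^2\ge\ell(v,f)-19K\delta^2 .$$

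Hence $\omega(\delta)\le\varepsilon\delta$ throughout $U$. Finally, (5) with $v=u$ shows that $U$ lies within distance $((\ell(u_0,f_0)+1)/K)^{1/2}$ of $(u_0,f_0)$. Since $(u_0,f_0)$ and $K$ were arbitrary, the union of the sets $U$ is dense. q.e.d.

REMARK. The quadratic penalty is in the spirit of the variational principle of Borwein and Preiss [7]. The convergence of $u^\tau$ is Browder's argument [9]. Moving $f$ in order to confine the solutions near a half-space is a device familiar from proofs of Kenderov's theorem.

THEOREM 2. *Let $H$ be separable, $\varphi$ a convex function on $H$ with $L$-Lipschitzian gradient, and $\psi$ a proper lower semicontinuous convex function. Put $A=\nabla\varphi+\partial\psi$, and fix $\mu>0$ with $\mu L<2$.*

*Then for all $(u,f)$ in a residual subset of the graph of $A$, the iterates*

$$x_{n+1}=(I+\mu\partial\psi)^{-1}\bigl(x_n-\mu\nabla\varphi(x_n)+\mu f\bigr) \tag{6}$$

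*converge strongly to a point of $A^{-1}f$ for every $x_0$ in $H$. So does the solution of*

$$x'(t)+Ax(t)\ni f,\qquad x(0)=x_0, \tag{7}$$

*for every $x_0$ in the closure of the domain of $A$.*

PROOF OF THEOREM 2. The operator $A=\partial(\varphi+\psi)$ is maximal monotone. The mapping iterated in (6) is nonexpansive and has fixed point set $A^{-1}f$ [4]. The solutions of (7) form a nonexpansive semigroup with the same fixed points [8]. For fixed $x_0$, both (6) and (7) are processes, with $C=\mu$ and $C=1$ respectively.

For fixed $f$, nonexpansiveness shows that the starting points giving strong convergence to a solution form a closed set. We may apply Theorem 1 to a countable dense set of starting points. It therefore suffices to prove convergence when $x_0$ is fixed and $(u,f)$ is stable. We may assume that $\rho=\|x_0-u\|>0$.

We first show that there are $t_j\to\infty$ and $g_j$ such that $z_j=x(t_j,f)$ satisfies

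$$(z_j,g_j)\in\Gamma,\qquad t_j\|g_j-f\|\to0. \tag{8}$$

This is known ([8], [12]), and we recall the proof. Let $\Psi=\varphi+\psi-\langle f,\cdot\rangle$, adjusted by a constant so that its minimum $\Psi(u)$ is zero.

For (6), convexity and the Lipschitz condition give, for all $z$,

$$\Psi(x_{n+1})\le\Psi(z)+\mu^{-1}\langle x_n-x_{n+1},x_{n+1}-z\rangle+\tfrac L2\|x_{n+1}-x_n\|^2 .$$

The choice $z=x_n$ yields $(\mu^{-1}-L/2)\sum_{k\ge n}\|x_{k+1}-x_k\|^2\le\Psi(x_n)<\infty$ for $n\ge1$. The choice $z=u$ then yields $\sum_{n\ge1}\Psi(x_n)<\infty$. Hence $\sum n\|x_{n+1}-x_n\|^2<\infty$. Since $Ax_{n+1}$ contains a point within $(L+\mu^{-1})\|x_{n+1}-x_n\|$ of $f$, (8) follows.

For (7), the functions $x(t)$ and $\Psi(x(t))$ are locally absolutely continuous for $t>0$, and the latter has derivative $-\|x'(t)\|^2$ almost everywhere [8, Chapter III]. For almost all $t$, therefore,

$$\int_t^\infty\|x'\|^2\le\Psi(x(t))\le-\langle x'(t),x(t)-u\rangle .$$

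Integration gives $\int_0^\infty t\|x'(t)\|^2dt<\infty$, and again (8) follows.

Passing to a subsequence, let $z_j\to p$ weakly. Then $(p,f)\in\Gamma$. Put $r=\ell(p,f)$; we must show that $r=0$.

Fix $0<\theta<1$, and let $b_j=(1-\theta)u+\theta z_j$. By (4) there are $(v_j,h_j)\in\Gamma$ with $\|v_j-u\|\le\theta\rho$ and

$$d_j:=b_j-v_j=t_j(h_j-f).$$

Monotonicity and (8) give

$$\langle d_j,v_j-u\rangle\ge0,\qquad \langle d_j,v_j-z_j\rangle\ge t_j\langle g_j-f,v_j-z_j\rangle=o(1).$$

Adding these with weights $1-\theta$ and $\theta$, we obtain $-\|d_j\|^2\ge o(1)$, so $d_j\to0$. Consequently $h_j\to f$, $x(t_j,h_j)-z_j\to0$, and $v_j$ converges weakly to $v=(1-\theta)u+\theta p$. Thus

$$\ell(v_j,h_j)\le\|x(t_j,h_j)-v_j\|^2=\|z_j-b_j\|^2+o(1)\to(1-\theta)^2(r+\|p-u\|^2),$$

whereas

$$\ell(v,f)=\lim\|z_j-v\|^2=r+(1-\theta)^2\|p-u\|^2 .$$

It follows that $\omega(\theta\rho)\ge\theta r$ for every $\theta$ in $(0,1)$. Stability forces $r=0$. q.e.d.

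REMARK. With $\psi=0$, (6) is the gradient method. It includes (3) whenever $I-T$ is a gradient: take $L=2$ and $\mu=1-\lambda$. With $\varphi=0$ it is the proximal point method. It also includes $x_{n+1}=P(Qx_n+f)$, where $P$ and $Q$ are projections on closed convex sets. By [2], [15], [16], the exceptional set can be nonempty.

Two classical cases follow from Theorem 2. If $A$ is linear, a translation carries any solvable equation into any other, so there are no exceptions. If $A^{-1}f$ has interior points $u$, the pairs $(u,f)$ form an open subset of $\Gamma$, so this $f$ is not exceptional.

We turn to arbitrary nonexpansive $T$. By Baillon's theorem [1], if (1) is solvable, then $\sigma_n$ converges weakly to a solution $p$. For $i\ge0$, let $\sigma_{n,i}$ be the mean of the Picard iterates $x_k$ with $in<k\le(i+1)n$.

THEOREM 3. *Let $H$ be separable and $T$ a nonexpansive mapping of $H$ into $H$. There is a residual set $G$ in $H$ such that if $u\in G$ and $f=u-Tu$, then for every $x_0$ and every fixed $i\ge1$,*

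$$\|\sigma_n-p\|\le\|\sigma_{n,i}-\sigma_{n,i-1}\|+o(1)\qquad(n\to\infty). \tag{9}$$

PROOF OF THEOREM 3. The vectors $\sigma_{n,i}$ and $p$ are nonexpansive functions of $x_0$. As before, we may therefore fix $x_0$ and assume that $(u,f)$ is stable for the process (2). Put $A=I-T$, $F=A^{-1}f$ and $\rho=1+\|x_0-u\|$. Let $y_k=x_k-p$ for $k\ge1$, and $y_k=0$ for $k\le0$.

Let $C_N$ be the set of real sequences $c_0,\dots,c_N$ with $c_N=0$ and $\sum_{k<N}|c_k-c_{k+1}|\le1$. Their terms satisfy $|c_k|\le1$. For $c\in C_N$ put

$$\alpha=\frac1N\sum_{k=0}^{N-1}c_ky_{k+1},\qquad\beta=\sum_{k=0}^{N-1}c_k(y_{k+1}-y_k).$$

Summation by parts exhibits $\alpha$ and $\beta$ as absolutely convex combinations of the vectors $(n/N)(\sigma_n-p)$ and $y_n$ respectively, $1\le n\le N$. So $\beta$ is bounded, and $\alpha\to0$ weakly as $N\to\infty$, however $c$ is chosen. We claim that

$$\liminf_{N\to\infty}\ \inf_{c\in C_N}\langle\alpha,\beta\rangle\ge0. \tag{10}$$

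Suppose instead that $\langle\alpha,\beta\rangle\le-\varepsilon<0$ for a sequence of integers $N\to\infty$ and of elements $c\in C_N$. Fix $0<\delta<1$. Below, the constants in $O(\delta^2)$ depend only on $\rho$, and $o(1)$ refers to $N\to\infty$ with $\delta$ fixed.

For $z\in F$, expanding $\|x_k-z\|^2$ about $p$ and averaging over $k$ gives $\ell(z,f)=\ell(p,f)+\|z-p\|^2$. The functions $\|x_k-z\|^2-\ell(z,f)$ are thus affine and weakly continuous on $F$, and they decrease to zero. By Dini's theorem there is $s\ge1$ such that

$$\|x_s-z\|^2\le\ell(z,f)+\delta^2\qquad(z\in F,\ \|z-u\|\le3\rho). \tag{11}$$

This applies in particular to $u$ and $p$. Write $\sum'$ for summation over $s\le k<N$, and set

$$\alpha'=\frac1N\sum\nolimits'c_k(x_{k+1}-u),\qquad\beta'=\sum\nolimits'c_k(x_{k+1}-x_k).$$

Then $\|\alpha'\|\le\rho$, $\|\beta'\|\le2\rho$, and $\alpha'=\alpha+\bar c\,(p-u)+o(1)$ with $|\bar c|\le1$. Since $2\langle x_k,p-u\rangle=\|x_k-u\|^2-\|x_k-p\|^2+\text{const}$, (11) gives $|\langle p-u,\beta'\rangle|\le\delta^2$. Also $\beta-\beta'$ stays in a bounded subset of a fixed finite-dimensional space, so $\langle\alpha,\beta-\beta'\rangle\to0$. Hence

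$$\langle\alpha',\beta'\rangle\le-\varepsilon+\delta^2+o(1).$$

By (4), choose $v=v_N$ so that $h=v-u$ and $e=Av-f$ satisfy

$$h+Ne=\delta(\beta'-\alpha'),\qquad\|h\|\le3\rho\delta,\qquad N\|e\|\le3\rho\delta .$$

Put $q_k=\langle x_{k+1}-x_k,h\rangle-\langle x_{k+1}-u,e\rangle$. The vectors $h+\delta\alpha'$ and $Ne-\delta\beta'$ are opposite, so their inner product is nonpositive. Expanding it and using $\langle h,e\rangle\ge0$, we get

$$\sum\nolimits'c_kq_k=\langle\beta',h\rangle-N\langle\alpha',e\rangle\ge-\delta\langle\alpha',\beta'\rangle\ge\varepsilon\delta-\delta^3+o(1).$$

Next, $Tx_k-Tv=x_{k+1}-u-h+e$. Expanding $\|Tx_k-Tv\|^2\le\|x_k-v\|^2$ gives

$$2q_k\ge\|x_{k+1}-u\|^2-\|x_k-u\|^2-2\langle h,e\rangle .$$

By (11), the negative parts of the $q_k$, $s\le k<N$, have sum $O(\delta^2)$. Since $|c_k|\le1$, it follows that

$$\sum\nolimits'q_k\ge\varepsilon\delta-O(\delta^2)+o(1). \tag{12}$$

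Let $\tilde x_k$ be the Picard iterates from $x_0$ with right-hand side $f+e$. Then $\|\tilde x_k-x_k\|\le k\|e\|$. From $\|\tilde x_{k+1}-u-e\|\le\|\tilde x_k-u\|$ we have

$$\|\tilde x_{k+1}-u\|^2\le\|\tilde x_k-u\|^2+2\langle\tilde x_{k+1}-u,e\rangle .$$

We sum this inequality, expand $\|\tilde x_N-u-h\|^2$, and replace $\tilde x_k$ by $x_k$. The result is

$$\begin{aligned}\ell(v,f+e)\le\|\tilde x_N-v\|^2&\le\|x_s-u\|^2+2\sum\nolimits'\langle x_{k+1}-u,e\rangle-2\langle x_N-u,h\rangle+O(\delta^2)+o(1)\\&=\|x_s-u\|^2-2\langle x_s-u,h\rangle-2\sum\nolimits'q_k+O(\delta^2)+o(1).\end{aligned}$$

Along a subsequence, $v_N$ converges weakly to a point $z$ with $\|z-u\|\le3\rho\delta$. Since $e\to0$, $z$ lies in $F$. The first two terms of the last line then have a combined limit of at most $\|x_s-z\|^2$. By (11) and (12),

$$\limsup\ell(v_N,Av_N)\le\ell(z,f)-2\varepsilon\delta+O(\delta^2).$$

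Thus $\omega(3\rho\delta)\ge2\varepsilon\delta-O(\delta^2)$ for all $\delta$ in $(0,1)$. This contradicts stability and proves (10).

Now let $N=(i+1)n$ and

$$\Delta(a)=\frac1n\sum_{k=1}^n(y_{a+k}-y_{a+k-n}).$$

Then $\Delta(0)=\sigma_n-p$ and $\Delta(in)=\sigma_{n,i}-\sigma_{n,i-1}$. For $1\le a\le in$, take $c_k=1/4$ for $a\le k<a+n$, $c_k=-1/4$ for $\max(0,a-n)\le k<a$, and $c_k=0$ otherwise. This sequence lies in $C_N$, and

$$\alpha=\frac n{4N}\Delta(a),\qquad\beta=\frac n4\bigl(\Delta(a)-\Delta(a-1)\bigr).$$

By (10), uniformly in $a$,

$$\|\Delta(a)\|^2-\|\Delta(a-1)\|^2=\frac{32N}{n^2}\langle\alpha,\beta\rangle-\frac{16}{n^2}\|\beta\|^2\ge-o(1/n).$$

Summation over $a$ gives (9). q.e.d.

THEOREM 4. *Let $H$, $T$ and $G$ be as in Theorem 3, and let $f=u-Tu$ with $u\in G$. Then for every $x_0$,*

$$\frac1{\log n}\sum_{k=1}^n\frac{\|\sigma_k-p\|^2}k\to0. \tag{13}$$

*In particular, $\sigma_n\to p$ strongly along a set of integers of logarithmic density one, and $(\log n)^{-1}\sum_{k=1}^nx_k/k\to p$ strongly.*

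*If in addition $\|x_{n+1}-x_n\|=O(1/n)$, then $x_n\to p$ strongly.*

PROOF OF THEOREM 4. Put $b_n=\|\sigma_n-p\|^2$. For fixed $i\ge0$, the parallelogram law and (9) give

$$\tfrac12\|\sigma_{n,2i}-p\|^2+\tfrac12\|\sigma_{n,2i+1}-p\|^2-\|\sigma_{2n,i}-p\|^2=\tfrac14\|\sigma_{n,2i+1}-\sigma_{n,2i}\|^2\ge\tfrac14b_n-o(1).$$

Fix $J$. For $0\le j\le J$, let $E_j$ be the average of $\|\sigma_{2^jn,i}-p\|^2$ over $0\le i<2^{J-j}$. Then $E_j-E_{j+1}\ge\frac14b_{2^jn}-o(1)$ for $j<J$, and $E_0\le\|x_0-p\|^2$. Hence

$$\limsup_{n\to\infty}\sum_{j<J}b_{2^jn}\le4\|x_0-p\|^2 .$$

The sequence $b_n$ is bounded and $b_{n+1}-b_n=O(1/n)$. For each fixed positive integer $q$, therefore,

$$\sum_{k\le n}b_{qk}/k=\sum_{k\le n}b_k/k+O(1).$$

So the upper limit in (13) is at most $4\|x_0-p\|^2/J$. As $J$ is arbitrary, (13) holds.

By (13), each set $\{n:b_n>\varepsilon\}$ has logarithmic density zero, and the usual diagonal argument gives the required set of density one. The assertion on logarithmic means follows from (13), the Schwarz inequality and the identity

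$$\sum_{k=1}^n\frac{x_k}k=\sigma_n+\sum_{k=1}^{n-1}\frac{\sigma_k}{k+1}.$$

Finally, suppose that $\|x_{n+1}-x_n\|\le C/n$. Then (9) gives $\limsup\|\sigma_n-p\|\le C/(i-1)$ for all $i\ge2$, so $\sigma_n\to p$. We conclude by Hardy's Tauberian argument. For fixed $i$, $\sigma_{n,i}=(i+1)\sigma_{(i+1)n}-i\sigma_{in}\to p$. Every large $k$ satisfies $in\le k\le(i+1)n$ for some $n$, and then $\|x_k-\sigma_{n,i}\|\le C/i$. Hence $\limsup\|x_k-p\|\le C/i$ for every $i$. q.e.d.

REMARK. Dyadic square sums are a familiar tool of linear ergodic theory; see [17]. In [5, Example 7.4] the means stay a positive distance from $p$, so $G$ cannot in general be all of $H$. We have not determined whether the whole sequence $\sigma_n$ converges strongly for a residual set of $u$. For the averaged iterates (3), the corresponding assertion is false.

THEOREM 5. *There is a nonexpansive mapping $T$ of $l^2$ into itself, with $I-T$ one-to-one, such that for every $f$ the set of $x_0$ for which*

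$$x_{n+1}=\tfrac12(x_n+Tx_n+f)$$

*converges strongly is closed and nowhere dense.*

PROOF OF THEOREM 5. The mapping will pass a pulse down an infinite tree, lengthening it at each level, with a loss that is summable whatever $f$ may be.

Put $W_j=2^{j^2}$ for $j\ge0$. For $j\ge1$ put $m_j=2^j$, $w_j=2W_{j-1}$ and $N_j=m_j^2W_j$. We omit the index $j$ when it is clear. Take a tree with its root on level 1, in which each vertex $\gamma$ of level $j$ has successors $\gamma c$, $1\le c\le m^2-m$. Attach to $\gamma$ the coordinates $(\gamma,i)$, $1\le i\le N-mW$. Divide these indices into the blocks $I_c=\{i:(c-1)W<i\le cW\}$, and let $\theta_i=1/(N-i+1)$. Note that $\theta_i<1/(mW)$.

On the $l^2$ space of all these coordinates define

$$(Tx)_{\gamma,i+1}=(1-\theta_i)^{1/2}x_{\gamma,i}\quad(i<N-mW),\qquad(Tx)_{\gamma c,1}=\Bigl(\sum_{i\in I_c}\theta_ix_{\gamma,i}^2\Bigr)^{1/2},$$

and let the first coordinate of $Tx$ at the root be zero. For each $\gamma$, the displayed coordinates form a nonexpansive function of $(x_{\gamma,i})_i$ which vanishes at zero. So $T$ is nonexpansive. Each coordinate of $Tx$ depends only on earlier coordinates of $x$, so $I-T$ is one-to-one.

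The set in the theorem is closed by nonexpansiveness, and it is empty unless $f=u-Tu$ for some $u$. In that case $u$ is the only possible limit. Put $y(n)=x_n-u$ and $\tilde Ty=T(u+y)-Tu$, so that

$$y(n+1)=\tfrac12\bigl(y(n)+\tilde Ty(n)\bigr). \tag{14}$$

A *signal* on level $j$ is a square summable family $a=(a_\gamma(n))$, indexed by the vertices $\gamma$ of that level and the integers $n$. The signal $a^j$ of an orbit is $a_\gamma(n)=(\tilde Ty(n))_{\gamma,1}$ for $n\ge0$, and zero for $n<0$. If $P_j$ is the projection on the levels less than $j$, then (14) gives

$$\|P_jy(n+1)\|^2\le\|P_jy(n)\|^2-\tfrac12\sum_{\gamma\text{ on level }j}a_\gamma(n)^2 .$$

The part of $a^j$ with $n\ge n_0$ therefore has squared norm at most $2\|y(n_0)\|^2$. The support of $y(n)$ advances at most one level per step. So if $y(0)$ has finite support,

$$\limsup_j\|a^j\|^2\le2\lim_n\|y(n)\|^2. \tag{15}$$

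We may also *drive* the levels $\ge j$ by any signal $a$ on level $j$ which vanishes for large negative $n$. This means running (14) on those levels from the zero state in the remote past, with $a_\gamma(n)$ in place of $(\tilde Ty(n))_{\gamma,1}$ on level $j$. Let $(Db)(n)=\sum_{k\ge1}2^{-k}b(n-k)$. Since $\theta_i\prod_{k<i}(1-\theta_k)=1/N$, the driven motion satisfies $\theta_i^{1/2}y_{\gamma,i}=N^{-1/2}D^ia_\gamma$. It produces on level $j+1$ the signal

$$(R_ja)_{\gamma c}(n)=\bigl|\xi_{\gamma c}+N^{-1/2}(D^ia_\gamma(n))_{i\in I_c}\bigr|-|\xi_{\gamma c}|, \tag{16}$$

where $\xi_{\gamma c}=(\theta_i^{1/2}u_{\gamma,i})_{i\in I_c}$ and $|\cdot|$ is the Euclidean norm. Since $\|D\|\le1$, the mapping $R_j$ is nonexpansive.

Call $a$ a *pulse* if each $a_\gamma$ equals a constant $h_\gamma\ge0$ on an interval $t_\gamma\le n<t_\gamma+w_j$ and vanishes elsewhere. We claim that for each pulse $a$ on level $j$ there is a pulse $a'$ on level $j+1$ with

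$$\|a'\|^2=(1-1/m_j)\|a\|^2,\qquad\|R_ja-a'\|\le\varepsilon_j(\|a\|+\|u\|), \tag{17}$$

where

$$\varepsilon_j=(8N_j)^{1/4}w_j^{-1/2}+(12/m_j)^{1/2}+(w_j/W_j)^{1/2}.$$

Our choice of parameters makes $\sum\varepsilon_j$ finite. To prove (17), we modify (16) three times.

First, $D^i$ is convolution with a probability distribution of mean $2i$ and variance $2i$. Translating $a_\gamma$ by $k$ changes it by a vector of squared norm at most $2|k|h_\gamma^2$. By Jensen's inequality,

$$\|D^ia_\gamma-a_\gamma(\cdot-2i)\|^2\le h_\gamma^2(8N)^{1/2}.$$

Replacing $D^ia_\gamma(n)$ by $a_\gamma(n-2i)$ in (16) thus changes the signal by at most $(8N)^{1/4}w^{-1/2}\|a\|$.

Second, the vector $B_{\gamma c}(n)=N^{-1/2}(a_\gamma(n-2i))_{i\in I_c}$ vanishes unless $2(c-1)W<n-t_\gamma<2cW+w$. This allows at most $3W$ values of $n$. For each of them, $|\xi_{\gamma c}+B_{\gamma c}(n)|-|\xi_{\gamma c}|$ differs from $|B_{\gamma c}(n)|$ by at most $2|\xi_{\gamma c}|$. Replacing the former by the latter causes a squared error of at most

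$$12W\sum_{\gamma,c}|\xi_{\gamma c}|^2\le12\|u\|^2/m.$$

Third, $|B_{\gamma c}(n)|\le h_\gamma(w/(2N))^{1/2}$, with equality for $2(c-1)W+w\le n-t_\gamma\le2cW$. Let $a'_{\gamma c}$ have this constant value for $2(c-1)W\le n-t_\gamma<2cW$, and vanish elsewhere. It differs from $|B_{\gamma c}|$ for at most $2w$ values of $n$, so the total squared error is at most $(w/W)\|a\|^2$. Since $2W_j=w_{j+1}$, $a'$ is a pulse, and

$$\|a'\|^2=\sum_\gamma(m^2-m)\,2W\,\frac{h_\gamma^2w}{2N}=(1-1/m)\|a\|^2 .$$

This proves (17).

The points $x_0$ for which $x_0-u$ has finite support are dense. It remains to show that if the orbit of such a point converges, then for each $\eta>0$ there is a point within $\eta$ of it whose orbit does not. By (15), the signals of the orbit of $x_0$ satisfy $\|a^j\|\to0$. Choose a level $j$ beyond the support of $x_0-u$, so large that

$$\eta\prod_{k\ge j}(1-1/m_k)^{1/2}-(\eta+\|u\|)\sum_{k\ge j}\varepsilon_k-\|a^j\|\ge\eta/2. \tag{18}$$

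Let $b$ be a pulse of norm $\eta$ on level $j$, supported in $-w_j\le n<0$. Drive the levels $\ge j$ by $b$, and let $y^*$ be the state at time zero, extended by zero to the earlier levels. It has finite support. Each step increases the squared norm of the state by at most $\frac12\sum_\gamma b_\gamma(n)^2$, so $\|y^*\|<\eta$.

On the levels less than $j$, the orbit of $x_0+y^*$ agrees with that of $x_0$. On the other levels, its deviation from $u$ is the motion driven by $b+a^j$. Its signal on a level $k>j+w_j$ is therefore $R_{k-1}\cdots R_j(b+a^j)$, since the driven motion cannot reach that level before time zero. By (17), (18) and the nonexpansiveness of the mappings $R_l$, this signal has norm at least $\eta/2$. By (15), the orbit of $x_0+y^*$ does not converge strongly. q.e.d.

REMARK. The mapping $(I+T)/2$ is the resolvent of a maximal monotone operator [4]. Hence the assertion of Theorem 2 for the proximal point method becomes false if $\partial\psi$ is replaced by an arbitrary maximal monotone operator. It can then fail at every point of the graph.
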